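# Diversity and Adaptation in Large Random Networks: An Exact Welfare Formula for Slowly Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society that learns by comparing actions detects a change in its environment through members who are still taking the action that used to be worse. We determine when a large random network of weak links keeps enough of these members, and how well it then performs. The setting is the model of Acemoglu, Ozdaglar and Pattathil (2023), with myopic Bayesian agents, modified so that weak links are activated independently. Trembles arrive at any fixed aggregate rate. Degrees are bounded and at least three, and a positive fraction of nodes have the minimum degree $\delta$. As first the population grows and then the environment slows, the long-run share of agents taking the better action converges to
$$\max\Big\{\frac12,\ \frac{\tilde d-2}{\tilde d-2+\delta}\Big\},$$
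where $\tilde d$ is the mean degree of a neighbor. In this limit, society beats random choice if and only if $\tilde d>\delta+2$. Random networks with equal degrees fail to adapt however many weak links they have, while sufficiently unequal ones come arbitrarily close to the first best. Above the threshold, and for slow enough change, initial diversity lasts for a time polynomial in the population even without trembles.

## 1 Introduction

Acemoglu, Ozdaglar and Pattathil (2023), henceforth AOP, argue that weak links in the sense of Granovetter (1973) help societies adapt. Strong links make agents imitate the best current action so quickly that nobody is left to notice when the alternative improves. Weak links let a minority survive and still carry its news to everyone else. AOP bound welfare in networks without weak links, give a loose upper bound for networks of weakly linked islands, and argue that a star is the best design in certain limits. Their analysis leaves open whether an ordinary large network, which nobody designed, adapts, and which of its features determine how well. This paper answers both questions for sparse random networks in a slowly changing environment.

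### 1.1 Main Argument

Agents choose between two actions, and the identity of the better action changes at random times. Strong links join agents into islands that share all information. Weak links between islands are activated independently of one another. Two agents who meet while taking different actions learn which is better. Rare trembles are the only other way in which the state is revealed. Welfare is the long-run share of agents taking the better action.

Suppose the weak links form a random network of $n$ islands with degree distribution $D$, which is bounded and has minimum $\delta\geq3$. Let $\tilde d=\mathbb E[D^2]/\mathbb E[D]$ be the mean degree of a neighbor, and let $\rho=\tilde d-2$. Our main result is that, as first $n\to\infty$ and then the environment slows relative to communication, welfare converges to
$$\mathcal S^*=\max\Big\{\frac12,\ \frac{\rho}{\rho+\delta}\Big\}.\tag{1}$$

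The intuition is a balance between two speeds. While the majority is right, the minority shrinks exponentially. Its last members are poorly connected islands that have heard from nobody, so it shrinks at rate $\delta$. While the majority is wrong, the minority grows exponentially. Its action spreads mostly through well-connected islands, so it grows at rate $\rho$. If the majority is right a fraction $\mathcal S$ of the time, the logarithm of the minority's size is in balance when $\delta\mathcal S=\rho(1-\mathcal S)$. This gives the second term in (1). When $\rho\leq\delta$, the minority does not recover quickly enough, and the majority's action is almost unrelated to the state.

The formula has three implications in this limit.

First, weak links do not suffice for adaptation. If all islands have the same degree, welfare is $1/2$, although the environment changes arbitrarily slowly. Adaptation requires both agents who hold on to an old action and agents who spread it quickly when it becomes useful again.

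Second, the first best can be approached without a star, with an average degree barely above three. Conversely, giving more links to the least connected can destroy all the gains from learning.

Third, strong links can help. If every agent has the same number of weak links, grouping agents into islands of unequal size creates the unequal degrees that adaptation needs.

We also show that the diversity behind (1) comes from the network. When $\rho>\delta$ and change is slow, it lasts for a time polynomial in $n$ without any trembles. When trembles are polynomially rare, with a small enough exponent, welfare is non-monotone in the speed of communication.

### 1.2 Broader Context

Poorly connected agents play the role that long-lived life stages play in the storage effect of Chesson and Warner (1981): they carry a type through bad times. Hidalgo, Suweis and Maritan (2017) and Danino, Kessler and Shnerb (2018) obtain power-law persistence times from this effect in well-mixed populations. Masuda and Konno (2006) find that dispersed degrees stabilize cyclic competition among species. In our setting the network supplies the storage, and we obtain an exact threshold and the resulting level of performance. The gap between $\tilde d$ and the mean degree is the friendship paradox of Feld (1991).

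### 1.3 Economics and Probability Literatures

Bala and Goyal (1998), Lazer and Friedman (2007) and Zollman (2010) show, in fixed environments, that more communication can end experimentation too early. Moscarini, Ottaviani and Smith (1998), Dasaratha, Golub and Hak (2023) and Lévy, Pęski and Vieille (2024) study social learning about a changing state. Their agents have access to private signals. Here, as in AOP, information is produced by disagreement, so learning uses up its own source.

Between two changes of the state, the better action spreads by first-passage percolation. Bhamidi, van der Hofstad and Hooghiemstra (2010) show that reaching a typical node from a typical source takes time about $\rho^{-1}\log n$. Amini, Draief and Lelarge (2013) show that reaching every node takes about $(\rho^{-1}+\delta^{-1})\log n$. The two rates in (1), and the exploration process we use, come from this literature. Those results concern one spread from a fresh source. Our process reverses direction indefinitely on the same graph, and each spread starts from a set shaped by all earlier ones. The main work is therefore to obtain growth and decay estimates that hold for all starting sets of a given size. We also use two standard devices: deleting a maximal badly expanding set (see Krivelevich, 2019), and Lyapunov arguments for persistence in switching environments (see Benaïm and Lobry, 2016).

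### 1.4 Rest of the Paper

Section 2 presents the model. Section 3 describes the equilibrium and the speed at which actions spread. Section 4 gives the welfare formula and its consequences. Section 5 treats very rare trembles, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Network

Strong links partition the agents into $n$ cliques, called *islands*. Each has at most $m$ members, where $m$ does not depend on $n$. Islands may be single agents. Weak links join agents in different islands. Treating each island as a node gives a simple graph $G$ on a node set $V$ with $|V|=n$. We write $B_r(A)$ for the set of nodes within distance $r$ of $A\subseteq V$.

Our leading case is the following. Fix integers $3\leq\delta\leq\Delta$. For each $n$, take a degree sequence with even sum and entries in $[\delta,\Delta]$. Suppose its empirical distribution converges to the law of a random variable $D$ with $\mathbb P(D=\delta)>0$. The *random network with degree distribution $D$* is a uniformly chosen simple graph $G_n$ with this degree sequence.

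### 2.2 Actions and Rewards

Time is continuous, and each agent takes an action in $\{0,1\}$. The state $\theta(t)\in\{0,1\}$ is the action whose material payoff is higher, by one unit. It is drawn by a fair coin at time $0$ and redrawn at *shocks*, which arrive at Poisson rate $\lambda>0$. The state therefore reverses at rate $\lambda/2$.

An agent also receives $\tau\geq0$ for each strong neighbor who takes her action. Members of an island start with a common action, and initial actions are independent of the state.

### 2.3 Information Structure

The payoff of a single action says nothing about the state, but a comparison of the two actions reveals it. Members of an island share all observations.

Each weak link has its own Poisson clock. When it rings, the two endpoints observe each other's actions, and if these differ they learn the state. We normalize the rate of these clocks to one. Thus $\lambda$ measures the speed of change relative to the speed of communication.

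*Trembles* arrive at aggregate Poisson rate $\epsilon$. A tremble makes a uniformly chosen agent try the other action for an instant, which reveals the state to her island. All clocks and coins are independent.

Our activation rule differs from AOP's. They use a single clock, which selects only among links whose endpoints disagree, and they make a link temporarily inactive after use. In our version, meetings occur whether or not agents disagree, and one pair's meeting rate does not depend on the rest of society. All our results concern this version.

### 2.4 Equilibrium and Average Welfare

Agents are myopic. A Bayesian-Nash equilibrium is a strategy profile in which each agent's action maximizes her expected current payoff, given her observations and the strategies of the others. Average welfare $\mathcal S^G$ is the long-run expected share of agents whose action equals the state. Since shocks are Poisson, it can equivalently be measured just before shocks, as in AOP.

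## 3 Equilibrium Characterization

### 3.1 Belief Dynamics

A meeting without disagreement is informative, because a neighbor's action reflects what she has seen elsewhere. Exact beliefs therefore depend on the whole network. Such evidence, however, never overturns an agent's current choice.

**Theorem 1.** *On every network and for every $\tau\geq0$, the following is a Bayesian-Nash equilibrium. Each island keeps its action until the state is revealed to it, and then takes the action revealed to be better.*

We study this equilibrium throughout and do not claim that it is unique.

### 3.2 Average Welfare

In this equilibrium, the state and the action profile form a finite Markov chain. When $\epsilon>0$, the chain can reach from anywhere the configuration in which the state and all actions equal $1$. It therefore has a unique stationary distribution $\pi$. Call a profile *diverse* if both actions are played.

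**Lemma 1.** *If $\epsilon>0$ and all degrees are at most $\Delta$, then*
$$\frac12\leq\mathcal S^G\leq\frac12+\frac{\Delta\,\pi(\text{diverse})+m\epsilon/n}{\lambda}.$$

So when trembles per capita are negligible, any gain over random choice requires diversity.

### 3.3 The Spreading Rate

Let $\Gamma_t(A)$ be the set of nodes that can be reached from $A$ along links that ring at increasing times in $(0,t]$, including $A$ itself. If $A$ is the set playing the better action at time $0$, and no shock or tremble intervenes, then $\Gamma_t(A)$ is the set playing it at time $t$.

Our theorems use only the following properties of the network.

**Definition 1.** A sequence of networks $(G_n)$ is *admissible, with minimum degree $\delta\geq3$ and spreading rate $\rho>0$*, if there are constants $\Delta,q,h>0$ such that:

1. All degrees lie in $[\delta,\Delta]$, and at least $qn$ nodes have degree $\delta$.
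2. Every set $A$ with $|A|\leq n/2$ has at least $h|A|$ links to its complement.
3. For each fixed $r$, the ball $B_r(v)$ induces a tree for all but $o(n)$ nodes $v$.
4. For each $\eta>0$ there is $c>0$ with the following property. For every sufficiently large fixed integer $r$, with probability tending to one as $n\to\infty$,
$$|\Gamma_t(B_r(A))|\geq\min\{cn,\ e^{(\rho-\eta)t}|A|\}\tag{2}$$
and
$$|\Gamma_t(A)|\leq e^{r+(\rho+\eta)t}|A|\tag{3}$$
hold simultaneously for all $t\geq0$ and all $A$ with $|A|\geq ne^{-r^5}$.

The last condition says that, up to a short head start, every set that is not too small grows at rate $\rho$.

**Proposition 1.** *The random network with degree distribution $D$ is admissible in probability, with*
$$\rho=\frac{\mathbb E[D^2]}{\mathbb E[D]}-2=\tilde d-2.$$
*That is, every subsequence has a further subsequence that is almost surely admissible, with constants that depend only on $D$ and $\Delta$.*

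The thresholds $\lambda_0$ below depend on the network only through $m$ and the constants in Definition 1. Hence our conclusions for admissible sequences hold for random networks with probability tending to one.

## 4 Adaptation to Change

### 4.1 The Welfare Formula

The next theorem is our main result.

**Theorem 2.** *Let $(G_n)$ be admissible. Suppose $\epsilon_n/n\to0$ and $n^\beta\epsilon_n\to\infty$ for every $\beta>0$. For every $\eta>0$ there is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0)$ and all large $n$,*
$$\Big|\mathcal S^{G_n}-\max\Big\{\frac12,\frac{\rho}{\rho+\delta}\Big\}\Big|\leq\eta.$$
*For the random network with degree distribution $D$, this holds with probability tending to one and with $\rho=\tilde d-2$.*

The condition on trembles covers every fixed $\epsilon>0$. It also covers rates such as $1/\log n$, for which trembles anywhere in society are much rarer than shocks. The limit does not depend on the tremble rate.

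The order of limits matters. With $n$ and $\epsilon$ fixed, a slow enough environment could be tracked through trembles alone. In a large society, a single discovery needs time of order $\log n$ to reach most agents, and the state changes many times along the way. Society must then rely on a minority that is already there.

In the rest of this section, $\mathcal S^*$ denotes the limit (1) for random networks.

### 4.2 Low Welfare with Equal Connectedness

**Corollary 1.** *We have $\mathcal S^*>1/2$ if and only if $\tilde d>\delta+2$. In particular, $\mathcal S^*=1/2$ whenever degrees differ by at most two.*

In a random $d$-regular network, an isolated holdout can be converted through any of $d$ links. Each convert to a growing minority closes one link and opens $d-1$ others, a net gain of only $d-2$. Raising $d$ never closes this gap.

**Example 1.** If half the nodes have degree $3$ and half have degree $9$, then $\tilde d=7.5$ and $\mathcal S^*=11/17$. Raising every degree to $9$ lowers $\mathcal S^*$ to $1/2$. Likewise, $\mathcal S^*=1/2$ if all degrees are $50$, but $\mathcal S^*\approx0.94$ if one percent of the nodes instead have degree $3$.

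### 4.3 Adaptation in Island Networks

Suppose every agent has $k\geq3$ weak links, so that an island of size $M$ has degree $kM$. Let $\tilde m=\mathbb E[M^2]/\mathbb E[M]$ be the mean size of the island of a randomly chosen agent. Let $m_{\min}$ be the smallest island size, held by a positive fraction of islands.

**Corollary 2.** *In this random island network,*
$$\mathcal S^*=\max\Big\{\frac12,\ \frac{k\tilde m-2}{k\tilde m-2+km_{\min}}\Big\}.$$

For example, take $k=3$. If all agents are single, or all live in islands of nine, then $\mathcal S^*=1/2$. If half the agents are single and the other half live in islands of nine, then $\mathcal S^*=13/16$. This gives an exact form to AOP's view that strong and weak links are complements.

### 4.4 Most Adaptive Degree Distributions

**Corollary 3.** *Among degree distributions on $\{3,\dots,\Delta\}$ with mean $\bar d\in(3,\Delta)$, the one supported on $\{3,\Delta\}$ maximizes $\mathcal S^*$. It achieves*
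$$\max\Big\{\frac12,\ 1-\frac{3}{4+\Delta(1-3/\bar d)}\Big\}.$$

Indeed, $\mathbb E[(D-3)(\Delta-D)]\geq0$ gives $\rho\leq\Delta+1-3\Delta/\bar d$. The two-point distribution attains this bound and also has the smallest possible $\delta$.

For any $\bar d>3$, the maximum tends to one as $\Delta$ grows. Any welfare target below one can therefore be met with no strong links and with degrees that stay bounded as the population grows.

## 5 Adaptation with Very Rare Trembles

Without trembles, a finite connected society eventually reaches consensus and stops learning. The next theorem shows how long this takes, and how few trembles the welfare formula needs.

**Theorem 3.** *Let $(G_n)$ be admissible.*

*(a) Suppose $\rho>\delta$. Fix $0<s<\frac12\big(\frac1\delta-\frac1\rho\big)$ and $\eta>0$. There is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0)$:*

- *if $\epsilon=0$ and the islands' initial actions are independent fair coins, then with probability tending to one the profile is still diverse at time $n^{s\lambda}$;*
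- *if $n^{-s\lambda}\leq\epsilon_n=o(n)$, then $|\mathcal S^{G_n}-\rho/(\rho+\delta)|\leq\eta$ for all large $n$.*

*(b) For every fixed $\lambda>0$:*

- *if $\epsilon=0$, then from any initial profile, consensus is reached by time $n^{7\lambda/h}$ with probability tending to one;*
- *if $0<\epsilon_n\leq n^{-7\lambda/h}$, then $\mathcal S^{G_n}\to1/2$.*

Above the threshold and for small $\lambda$, the lifetime of diversity thus lies between two powers of $n$ whose exponents are proportional to $\lambda$.

This bears on AOP's closing question of whether better communication can harm adaptation. Suppose $\rho>\delta$ and $\epsilon_n=n^{-\beta}$ with $0<\beta<s\lambda_0$. Faster communication lowers $\lambda$. When $\lambda$ is large, welfare is near $1/2$ by Lemma 1. When $\beta/s<\lambda<\lambda_0$, it is near $\rho/(\rho+\delta)$. When $\lambda<\beta h/7$, it falls back to $1/2$.

## 6 Discussion and Conclusions

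In a large random network facing slow change, the ability to adapt depends on two numbers: how quickly a good action spreads, and how quickly the least connected give up a bad one. Their ratio determines welfare. Because the first must exceed the second, adaptation in this limit requires unequal connectedness.

Several questions remain open.

- We do not compute welfare at a fixed intermediate $\lambda$. In particular, we do not know whether random regular networks have limiting welfare $1/2$ at every speed.
- We assume bounded degrees and $\delta\geq3$. Nodes of degree one or two create long paths on which a minority can linger, and may change the formula.
- The exponents in the two parts of Theorem 3 differ by a constant factor.
- Poorly connected agents benefit society by being slow to learn. It would be useful to know whether they remain poorly connected when agents choose their own links.

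## Appendix

Throughout, $o(1)$ refers to $n\to\infty$ with the other parameters fixed. We write $o_\lambda$ for a quantity satisfying $\lim_{\lambda\to0}\limsup_{n\to\infty}|o_\lambda|=0$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes. We also use the Chernoff bound: a sum of at most $j$ independent exponential variables of mean one exceeds $t$ with probability at most
$$\xi^{-j}e^{-(1-\xi)t},\qquad 0<\xi<1.\tag{A1}$$

### Proof of Theorem 1

Suppose all islands follow the stated rule. Fix an island $v$ and a time $t$. Condition on the initial actions and on the times and locations of all shocks, activations and trembles up to $t$. The remaining randomness consists of finitely many independent fair coins, one for the initial state and one for each shock.

An activation replaces the actions at both endpoints by the majority of those two actions and the state. A tremble replaces an island's action by the state. Both operations are monotone, so every action at every time is a nondecreasing function of the coins.

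Fix a history of $v$ whose last revelation, at time $t_0\leq t$, showed that $\theta(t_0)=1$. Condition also on the coins tossed by time $t_0$. The rest of the history says exactly that every partner met in $(t_0,t]$ was playing $1$. This is an increasing event in the remaining coins. So is $\{\theta(t)=1\}$, whose conditional probability is $1$ or $1/2$.

By Harris's (1960) inequality, increasing events in independent coins are nonnegatively correlated. Averaging over the conditioning, $v$ assigns probability at least $1/2$ to $\theta(t)=1$. The case $\theta(t_0)=0$ is symmetric. If there has been no revelation, the same argument applies to $v$'s initial action, without conditioning on any coin.

The prescribed action therefore maximizes the expected material payoff. All strong neighbors take it, so it also maximizes the network payoff. ∎

### Proof of Lemma 1

Let $w$ be the share of agents taking the better action. Reversals send $w$ to $1-w$ at rate $\lambda/2$, and so contribute $-\lambda(w-1/2)$ to its drift. All other transitions raise $w$. By stationarity, $\lambda(\mathcal S^G-1/2)$ equals the mean rate of this increase, which is nonnegative.

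Links contribute nothing unless the profile is diverse. They then contribute at most $\Delta$, because they convert each island at rate at most $\Delta$. Trembles contribute at most $m\epsilon/n$. ∎

### Proof of Proposition 1

We work in the configuration model, where each node has as many half-edges as its degree and the half-edges are paired uniformly. Conditional on being simple, this graph has the law of $G_n$. With bounded degrees, it is simple with probability bounded away from zero (Janson, 2009). Events of probability $o(1)$ therefore remain so for $G_n$.

Condition 1 holds by assumption. For bounded degrees that are all at least three, condition 2 holds for some $h>0$ with probability tending to one (Benjamini, Kozma and Wormald, 2014, Lemma 5.3). For condition 3, exposing a ball of fixed radius takes a bounded number of pairings, each of which closes a cycle with probability $O(1/n)$. It remains to prove condition 4, and it suffices to take $\eta<1\leq\rho$.

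**Exploration.** Start with a set of *informed* nodes, and suppose only half-edges at informed nodes have been paired. Call an unpaired half-edge at an informed node *active*. Each active half-edge rings at rate one. It is then paired with a uniformly chosen other unpaired half-edge, whose owner becomes informed. Every link with exactly one informed endpoint has exactly one active half-edge. Hence this procedure generates the graph and the spreading process with their correct joint law.

Let $N_t$ be the number of active half-edges, and let $\zeta$ be the first time at which at least $cn$ nodes are informed. A ring changes $N_t$ by $J=k-2$ if it informs a new node of degree $k$, and by $J=-2$ otherwise.

Before $\zeta$, all but at most $\Delta cn$ half-edges belong to uninformed nodes. The conditional probability of informing a node of degree $k$ is thus within $O(c)+o(1)$ of $k\,\mathbb P(D=k)/\mathbb E[D]$. We can therefore choose $c\leq1/2$ so that, for large $n$ and before $\zeta$,
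$$\mathbb E[J\mid\text{past}]\geq\rho-\eta/2,\qquad \mathbb E[J^+\mid\text{past}]\leq\rho+\eta/2.$$
Put $u=\eta/(2\Delta^2)$. We use $|J|\leq\Delta$ and the inequality $e^x\leq1+x+x^2$ for $|x|\leq1$.

**Inequality (2).** Fix $A$. Expose the partners of all half-edges at $B_{r-1}(A)$, and begin the exploration from $B_r(A)$. If $|B_r(A)|\geq cn$ there is nothing to prove. Otherwise, on the event that condition 2 holds,
$$N_0\geq h|B_r(A)|\geq\Lambda_r|A|,\qquad \Lambda_r:=h(1+h/\Delta)^r.$$

Let $u_t=ue^{-(\rho-\eta)t}$. Before $\zeta$, the drift of $\exp(-u_tN_t)$, divided by its value, is at most
$$u_tN_t\big[(\rho-\eta)-(\rho-\eta/2)+u\Delta^2\big]=0.$$
Stopped at $\zeta$, this process is a supermartingale. By the maximal inequality, except with conditional probability $e^{-uN_0/2}$, we have $N_t\geq\frac12N_0e^{(\rho-\eta)t}$ for all $t<\zeta$.

At least $N_t/\Delta$ nodes are informed at time $t$. So if $\Lambda_r\geq2\Delta$, the probability that condition 2 holds and (2) fails for this $A$ and some $t$ is at most $\exp(-u\Lambda_r|A|/2)$.

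**Inequality (3).** Begin the exploration from $A$, with nothing paired. Let $N_t^+$ be $N_0$ plus the sum of the positive parts $J^+$ of the jumps so far. Then $N_t^+\geq N_t$ and $N_0^+\leq\Delta|A|$. Also $N_t^+\geq|\Gamma_t(A)|$, because each newly informed node adds at least one.

The same calculation shows that $\exp(ue^{-(\rho+\eta)t}N_t^+)$, stopped at $\zeta$, is a supermartingale. Except with probability $\exp(-u(ce^r-\Delta)|A|)$, we therefore have
$$|\Gamma_t(A)|\leq ce^{r+(\rho+\eta)t}|A|\qquad\text{for all }t\leq\zeta.$$
For $t>\zeta$, we have $|\Gamma_t(A)|\leq n\leq|\Gamma_\zeta(A)|/c$. So (3) holds for all $t$.

**Union bound.** For $j\geq ne^{-r^5}$, there are at most $(en/j)^j\leq e^{(1+r^5)j}$ sets of size $j$. For large $r$, both $u\Lambda_r/2$ and $u(ce^r-\Delta)$ exceed $r^5+2$. Summing over all sets, the joint probability over the graph and the clocks that (2) or (3) fails is $o(1)$.

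By Markov's inequality, the failure probability conditional on the graph tends to zero in probability. Only countably many pairs $(\eta,r)$ are needed, so a diagonal argument gives the almost surely admissible subsequences. ∎

### Proof of Theorem 2

From now on, $(G_n)$ is admissible, $\epsilon=o(n)$, and $n$ is large. Let $H_t$ be the set of nodes playing $\theta(t)$, and define
$$X_t=\frac{|H_t|}{n},\qquad Y_t=\log\frac{X_t}{1-X_t}\in[-\infty,\infty].$$
If no shock occurs in $(0,t]$, then $H_t\supseteq\Gamma_t(H_0)$.

#### Preliminary bounds

**Lemma A1.**

*(a) For $x,\xi\in(0,1)$ there is a time $t$, depending only on $x,\xi,h$, such that $|A|\geq xn$ implies $\mathbb P(|\Gamma_t(A)|\geq(1-\xi)n)\geq1-\xi$.*

*(b) If $A\neq\emptyset$ and $t_n=(6/h)\log n$, then $\mathbb P(\Gamma_{t_n}(A)=V)\geq1/2$.*

*(c) Fix $T,K>0$. With probability $1-o(1)$, uniformly in the initial configuration, $\min\{|Y_T|,K\}$ and $\min\{|Y_0|,K\}$ differ by at most $3\Delta T$.*

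**Proof.** The size of $\Gamma_t(A)$ rises from $j$ to $j+1$ at rate at least $h\min\{j,n-j\}$. The expected time needed is therefore at most $1/(h\min\{x,\xi\})$ in (a), and at most $(2/h)(1+\log n)\leq t_n/2$ in (b). Markov's inequality gives both claims.

For (c), let $x_t$ be the fraction of nodes playing $1$. At most $2\Delta nx_t(1-x_t)$ links join nodes with different actions. Hence
$$x_t=x_0+\int_0^tb_{t'}\,x_{t'}(1-x_{t'})\,dt'+e_t,\qquad |b_{t'}|\leq2\Delta.$$
Here $e_t$ is the sum of a martingale with second moment at most $\Delta t/n$ and of tremble jumps with expected total size at most $\epsilon t/n$. So $\sup_{t\leq T}|e_t|\to0$ in probability.

Let $z$ solve $\dot z=b_tz(1-z)$ with $z_0=x_0$. Gronwall's inequality gives $|x_T-z_T|\leq e^{2\Delta T}\sup_{t\leq T}|e_t|$. Either $z$ stays at $0$ or $1$, or its log-odds change by at most $2\Delta T$. The claim follows because $\min\{|Y_t|,K\}$ is a uniformly continuous function of $x_t\in[0,1]$. ∎

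**Lemma A2.** *Let $\epsilon>0$, fix $K>0$, and put $\chi_K(y)=\max\{-K,\min\{y,K\}\}$. Then*
$$\lambda\,\mathbb E_\pi[\chi_K(Y)]\leq2\Delta+o(1),\qquad \pi(|Y|\leq K)\leq\frac{\lambda(K+1)}{h}+o(1).$$

**Proof.** Reversals contribute $-\lambda\chi_K(Y)$ to the drift of $\chi_K(Y)$. Every other transition raises $X$ by $1/n$. The total rate of these transitions lies between $hnX(1-X)$ and $2\Delta nX(1-X)+\epsilon$.

Such a transition leaves $\chi_K(Y)$ unchanged if $|Y|>K+1$. Otherwise it raises $\chi_K(Y)$ by at most $(1+o(1))/(nX(1-X))$, with asymptotic equality when $|Y|\leq K-1$. Stationarity gives
$$h\,\pi(|Y|\leq K-1)-o(1)\leq\lambda\,\mathbb E_\pi[\chi_K(Y)]\leq2\Delta+o(1).$$
For the second claim, apply this with $K+1$ in place of $K$ and use $\chi_{K+1}\leq K+1$. ∎

#### The upper bound

Let $\kappa=\min\{\rho,\delta\}$, so that $\mathcal S^*=\rho/(\rho+\kappa)$. Fix $0<\eta<\min\{1,\kappa/3\}$, and take $c$ from condition 4.

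The key step is that a minority playing the worse action decays at rate at least about $\kappa$, whatever its shape. A node can stay wrong because the links near it are silent, or because it lies deep inside the minority. The first possibility decays at rate $\delta$, and the second at rate $\rho$.

**Lemma A3.** *Let $r$ be sufficiently large and $T=r^2$. For all large $n$ and every set $W$ with $ne^{-2r^4}\leq|W|<cn$, the sets $W_t=V\setminus\Gamma_t(V\setminus W)$ satisfy*
$$\mathbb E|W_T|\leq e^{-(\kappa-2\eta)T}|W|.$$

**Proof.** Let $\Gamma^*_{t,t'}(A)$ be the set of nodes from which $A$ can be reached along links ringing at increasing times in $(t,t']$. Reversing the clocks shows that the family $(\Gamma^*_{t,t'}(A))_A$ has the same law as $(\Gamma_{t'-t}(A))_A$. Moreover, $v\in W_{t'}$ if and only if $\Gamma^*_{t,t'}(v)\subseteq W_t$.

*Deep nodes.* Let $I_t=\{z:B_r(z)\subseteq W_t\}$. Then $\Gamma^*_{0,t}(B_r(I_t))\subseteq W$. Apply (2) to the reversed clocks. It holds for all sets simultaneously, so it applies to the random set $I_t$. Since $|W|<cn$, with probability $1-o(1)$ either $|I_t|<ne^{-r^5}$ or $e^{(\rho-\eta)t}|I_t|\leq|W|$. For each integer $0\leq t\leq T$, this gives
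$$\mathbb E|I_t|\leq e^{-(\rho-\eta)t}|W|+ne^{-r^5}+o(n)\leq2e^{-(\rho-\eta)t}|W|.\tag{A2}$$

*Silent links.* Let $v$ be a node for which $B_{2r+1}(v)$ induces a tree. Choose $\delta$ branches of this tree at $v$, and in branch $i$ choose a node $z_i$ at distance $r+1$ from $v$. The ball $B_r(z_i)$ lies within branch $i$. Let $k_v$ be the least integer $k\in[1,T]$ such that $\Gamma^*_{T-k,T}(v)$ contains one of these $\delta$ balls, and put $k_v=\infty$ if there is none.

Going backward from time $T$, the time needed to traverse the tree path from $v$ to a node of $B_r(z_i)$ is a sum of at most $2r+1$ independent exponentials. Different branches use disjoint links. By (A1) with $\xi=\eta/\delta$, for every integer $0\leq k\leq T$,
$$\mathbb P(k_v>k)\leq\big(\Delta^{r+1}\xi^{-(2r+1)}e^{-(1-\xi)k}\big)^\delta\leq e^{Cr}e^{-(\delta-\eta)k},\tag{A3}$$
where $C$ depends only on $\eta,\delta,\Delta$.

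*Combining the two.* Suppose $v\in W_T$, so that in particular $v\in W$. If $k_v=k\leq T$, then some $z_i$ belongs to $I_{T-k}$. The event $\{k_v=k\}$ depends only on the clocks in $(T-k,T]$, so it is independent of $I_{T-k}$. Each node serves as a $z_i$ for at most $\Delta^{r+2}$ nodes $v$. Condition 3, (A2) and (A3) now give
$$\mathbb E|W_T|\leq o(n)+e^{Cr}e^{-(\delta-\eta)T}|W|+2e^{Cr}\Delta^{r+2}\sum_{k=1}^Te^{-(\delta-\eta)(k-1)}e^{-(\rho-\eta)(T-k)}|W|.$$
The right side is at most $o(n)+e^{O(r)}e^{-(\kappa-\eta)T}|W|$. Since $T=r^2$, the lemma follows. ∎

Now choose
$$r=\lceil\lambda^{-1/3}\rceil,\qquad T=r^2,\qquad L=r^4,\qquad K=(\rho+2)T.$$
As $\lambda\to0$, we have $\lambda T\to0$ and $\lambda L\to\infty$. Start the chain from $\pi$, and write $\ell_t=\min\{|Y_t|,2L\}$. Suppose there is no shock in $(0,T]$, and consider two cases.

If $K<Y_0<L$, the set of nodes playing the worse action satisfies the hypothesis of Lemma A3. Trembles can only shrink it further. By Markov's inequality, except with probability $e^{-\eta T}$, its size falls by a factor of at least $e^{(\kappa-3\eta)T}$. Then
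$$\ell_T-\ell_0\geq(\kappa-3\eta)T.\tag{A4}$$

If $-L<Y_0<-K$, then (3) applies to $H_0$. The expected number of nodes reached from trembles is at most $\epsilon Te^{\Delta T}=o(n)$. So with probability $1-o(1)$, we have $X_T\leq2e^{r+(\rho+\eta)T}X_0\leq1/2$. Then
$$\ell_T-\ell_0\geq-(\rho+2\eta)T.\tag{A5}$$

We have no such estimates when $|Y_0|\geq L$, so we use a test function that is flat there. Let
$$g(y)=(1-y/L)^+,\qquad F(y)=\int_0^yg,\qquad a_\pm=\mathbb E_\pi\big[g(|Y|)\mathbf 1\{\pm Y>0\}\big].$$
Since $g$ is $1/L$-Lipschitz,
$$F(\ell_T)-F(\ell_0)\geq g(\ell_0)(\ell_T-\ell_0)-\frac{(\ell_T-\ell_0)^2}{2L}.$$
The left side has mean zero by stationarity. The variables $\ell_t$ are bounded by $2L$, and by Lemma A1(c), $|\ell_T-\ell_0|\leq3\Delta T$ with probability $1-o(1)$.

Three exceptional events remain: a shock in $(0,T]$, the event $|Y_0|\leq K$, and the failure of (A4) or (A5) in its case. Each has probability $o_\lambda$, the second by Lemma A2. Taking expectations and dividing by $T$ gives
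$$0\geq(\kappa-3\eta)a_+-(\rho+2\eta)a_--o_\lambda.$$
Since $a_++a_-\leq1$, it follows that
$$a_+\leq\mathcal S^*(a_++a_-)+\frac{3\eta}{\rho+\kappa}+o_\lambda.\tag{A6}$$

The remaining probability is $b_\pm=\pi(\pm Y>0)-a_\pm$. By Lemma A2,
$$b_+-b_-=\frac{\mathbb E_\pi[\chi_L(Y)]}{L}\leq\frac{2\Delta}{\lambda L}+o(1)=o_\lambda.$$
Because $\mathcal S^*\geq1/2$, this gives $b_+\leq\mathcal S^*(b_++b_-)+o_\lambda$. Adding (A6),
$$\pi(Y>0)\leq\mathcal S^*+\frac{3\eta}{\rho+\kappa}+o_\lambda.$$

When $Y<-K$, the share of agents taking the better action is at most $me^{-K}$. Therefore
$$\mathcal S^{G_n}\leq\pi(Y>0)+\pi(|Y|\leq K)+me^{-K}\leq\mathcal S^*+\frac{3\eta}{\rho+\kappa}+o_\lambda.$$
As $\eta$ is arbitrary, this proves the upper bound for every positive $\epsilon_n=o(n)$. With Lemma 1, it proves Theorem 2 when $\rho\leq\delta$.

#### The lower bound

Suppose $\rho>\delta$, and fix $0<s<\frac12(\frac1\delta-\frac1\rho)$. We prove the lower bound under the weaker assumption $\epsilon_n\geq n^{-s\lambda}$. Put $\rho'=\rho-3\eta$ and $\delta'=\delta+\eta$. Take $\eta$ small enough that $\rho'>\delta'$ and that we can choose $\sigma$ with
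$$2s<\sigma<\frac1{\delta'}-\frac1{\rho'}.$$
In this part, $T$ is a large constant that depends on $\eta$ but not on $\lambda$ or $n$.

We must now control minorities of every size, whereas (2) covers only sets of positive density. The next lemma closes this gap by discarding a small set of nodes.

**Lemma A4.** *There are $T$ with $e^{\eta T}\geq4$ and $p>0$ such that, for all large $n$, there is a set $U$ of at least $qn/2$ nodes of degree $\delta$ satisfying*
$$\mathbb E|\Gamma_T(A)\cap U|\geq4e^{\rho'T}|A|\qquad\text{for all }A\subseteq U\text{ with }|A|\leq pn.$$

**Proof.** Take $T=r^2$ with $r$ large, and let $p=e^{-(\rho-2\eta)T}$. Let $V_\delta$ be the set of nodes of degree $\delta$, and put $f(A)=\mathbb E|\Gamma_T(A)\cap V_\delta|$. We first show that
$$|A|\geq pn\quad\Longrightarrow\quad f(A)\geq qn/6.\tag{A7}$$

Split $[0,T]$ into three consecutive intervals of lengths $t_1,t_2,t_3$.

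Choose $t_1=O(r)$ so that $\Delta^{r+1}2^re^{-t_1/2}\leq1/4$. By (A1), each $v\in A$ satisfies $B_r(v)\subseteq\Gamma_{t_1}(v)$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the set $A'$ of such nodes has size at least $pn/2$.

Let $t_3$ be the time in Lemma A1(a) for $x=c$ and $\xi=\min\{q/2,1/10\}$, where $c<1$ is from condition 4. It does not depend on $r$, so $t_2=T-O(r)$. For large $r$ we then have $p/2\geq e^{-r^5}$ and $e^{(\rho-\eta)t_2}p/2\geq1$.

By (2), in the second interval $B_r(A')$ spreads to at least $cn$ nodes with probability $1-o(1)$. In the third, these reach all but at most $qn/2$ nodes with probability at least $9/10$. So with probability at least $1/3$, at least $qn/2$ nodes of $V_\delta$ are reached. This proves (A7).

Let $\Lambda=4e^{\rho'T}$. For large $r$ we have $2p\Lambda=8e^{-\eta T}<q/6$. Let $A_0$ be a largest subset of $V_\delta$ with $|A_0|\leq2pn$ and $f(A_0)\leq\Lambda|A_0|$; the empty set satisfies both conditions. By (A7), $|A_0|<pn$. Put $U=V_\delta\setminus A_0$, so that $|U|\geq qn/2$.

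If $A\subseteq U$ is nonempty and $|A|\leq pn$, maximality gives $f(A\cup A_0)>\Lambda(|A|+|A_0|)$. Since $\Gamma_T$ preserves unions and $A_0\subseteq\Gamma_T(A_0)$,
$$\Lambda|A|<f(A\cup A_0)-f(A_0)=\mathbb E\big|(\Gamma_T(A)\setminus\Gamma_T(A_0))\cap V_\delta\big|\leq\mathbb E|\Gamma_T(A)\cap U|.$$
This is the required bound. ∎

Fix an action $a$. Let $Z$ and $Z'$ be the numbers of nodes of $U$ playing $a$ at times $0$ and $T$. The next two lemmas allow $\epsilon=0$.

**Lemma A5.** *There is $C$, independent of $n$ and $\lambda$, such that the following hold conditional on any initial profile with $Z\geq1$ and any path of the state.*

*(a) $\mathbb P(Z'<e^{-\delta'T}Z)\leq C/Z$.*

*(b) If $Z\leq pn$ and the state equals $a$ throughout $[0,T]$, then $\mathbb P(Z'<e^{\rho'T}Z)\leq C/Z$.*

**Proof.** Let $A$ be the set counted by $Z$.

A node of $A$ keeps its action if none of its $\delta$ links rings and it has no tremble. This has probability $(1-o(1))e^{-\delta T}\geq2e^{-\delta'T}$. These events are independent for nonadjacent nodes, so the number that occur has variance at most $(\delta+1)Z$. Chebyshev's inequality gives (a).

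In (b), $Z'\geq|\Gamma_T(A)\cap U|$. A given path of $k$ distinct links is traversed by time $T$ with probability at most $T^k/k!$. Choose $j$ with $\sum_{k>j}(\Delta T)^k/k!\leq1$, and count only the nodes of $U$ reached from $A$ by a path of at most $j$ links.

By Lemma A4, this count has mean at least $(4e^{\rho'T}-1)Z\geq2e^{\rho'T}Z$. It is a sum of at most $\Delta^{j+1}Z$ indicators, and those of nodes more than $2j$ apart are independent. Its variance is thus at most $\Delta^{3j+2}Z$, and Chebyshev's inequality gives (b). ∎

Our choice of $\sigma$ implies $(1+\sigma\rho')(1-\sigma\delta')>1$. We can therefore fix $b>1$ with
$$\frac1{1-\sigma\delta'}<b<1+\sigma\rho'.$$
Let $\varphi(a)=1$, $\varphi(1-a)=b$ and $\alpha=\sigma\lambda/2$.

**Lemma A6.** *For every sufficiently small $\lambda$ there are $z_0\geq1/\lambda$ and $C_\lambda$, independent of $n$, with the following property. Define*
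$$\Phi=\min\{1,\ \varphi(\theta)(z_0/Z)^\alpha\},$$
*with $\Phi=1$ if $Z=0$, and let $\Phi'$ be its value at time $T$. From every initial configuration,*
$$\mathbb E[\Phi']\leq\Phi+C_\lambda n^{-\alpha}.\tag{A8}$$
*If also $\epsilon_n\geq n^{-s\lambda}$, then $\pi(Z\leq z_0)=o(1)$.*

**Proof.** Suppose first that $z_0<Z\leq pn$. Write $Q=\varphi(\theta)(z_0/Z)^\alpha$, and let $Q'$ be its value at time $T$. Use Lemma A5(b) if the state equals $a$ throughout $[0,T]$, and Lemma A5(a) otherwise. Call it a *success* if the corresponding lower bound on $Z'$ holds.

If $\theta(0)=a$, then
$$\frac{\mathbb E[Q';\text{success}]}{Q}\leq e^{-\lambda T/2}e^{-\alpha\rho'T}+(1-e^{-\lambda T/2})\,be^{\alpha\delta'T}=1+\frac{\lambda T}{2}(b-1-\sigma\rho')+O(\lambda^2).$$
If $\theta(0)\neq a$, then
$$\frac{\mathbb E[Q';\text{success}]}{Q}\leq e^{\alpha\delta'T}\Big[1-\frac{1-e^{-\lambda T}}2\Big(1-\frac1b\Big)\Big]=1+\frac{\lambda T}{2}\Big(\sigma\delta'-1+\frac1b\Big)+O(\lambda^2).$$
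By the choice of $b$, both are at most $1-c_1\lambda$ for some $c_1>0$ and all small $\lambda$.

Since $\alpha\leq1$, failure contributes at most $C/Z\leq(C/z_0)Q$ to $\mathbb E[\Phi']$. Taking $z_0=\max\{1,C/c_1\}/\lambda$ gives $\mathbb E[\Phi']\leq\min\{1,Q\}=\Phi$.

If $Z\leq z_0$, then $\Phi=1$ and (A8) is immediate. If $Z>pn$, Lemma A5(a) gives $\mathbb E[\Phi']\leq C_\lambda n^{-\alpha}$. This proves (A8).

For the last claim, fix an integer $j\geq8z_0/q$. Since $G_n$ is connected,
$$\sum_{v\in V}|B_j(v)\cap U|=\sum_{v\in U}|B_j(v)|\geq jqn/2\geq4z_0n.$$
Each term on the left is at most $\Delta^{j+1}$. Hence a fraction of nodes, bounded away from zero, have at least $2z_0$ nodes of $U$ within distance $j$.

Consider the event that the state equals $a$ on $[T/3,T]$, a tremble hits such a node in $(T/3,2T/3)$, and action $a$ then spreads to that node's whole ball of radius $j$ by time $T$. From any initial configuration, it has probability at least $c_\lambda\min\{\epsilon,1\}$, where $c_\lambda>0$ is independent of $n$. On this event, $\Phi'\leq2^{-\alpha}$. Stationarity and (A8) therefore give
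$$0=\mathbb E_\pi[\Phi'-\Phi]\leq C_\lambda n^{-\alpha}-(1-2^{-\alpha})\,c_\lambda\min\{\epsilon,1\}\,\pi(Z\leq z_0).$$
Since $\alpha>s\lambda$, the claim follows. ∎

We can now finish the proof. Let $Z^0$ and $Z^1$ be the counts for the two actions, and put
$$Z_*=\min\{Z^0,Z^1\},\qquad \Psi=\log\max\{Z_*,1\},\qquad p'=\min\{p,\ (q/4)e^{-(\rho'+\delta')T}\}.$$
Let $\mathcal E$ be the event $z_0<Z^{\theta}\leq p'n$, on which the better action is rare. Write $\Psi'$ for the value of $\Psi$ at time $T$.

Suppose $Z_*>z_0$. Except with probability $3C/Z_*$, the lower bound in Lemma A5(a) holds for both actions, and the one in Lemma A5(b) holds whenever it applies. In that case, $\Psi'-\Psi\geq-\delta'T$.

Suppose in addition that $\mathcal E$ holds and no shock occurs. Then $Z_*=Z^\theta$, and the other count starts at $qn/4$ or more. By the choice of $p'$, both counts end at $e^{\rho'T}Z_*$ or more, so $\Psi'-\Psi\geq\rho'T$.

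On the exceptional event, $\Psi'-\Psi\geq-\log Z_*$. Configurations with $Z_*\leq z_0$ have probability $o(1)$ by Lemma A6, and there $\Psi'-\Psi\geq-\log z_0$. Stationarity gives
$$0\geq-\delta'T+(\rho'+\delta')T\Big(1-\lambda T-\frac{3C}{z_0}\Big)\pi(\mathcal E)-\frac{3C\log z_0}{z_0}-o(1).$$
Since $z_0\geq1/\lambda$, we obtain $\pi(\mathcal E)\leq\delta'/(\rho'+\delta')+o_\lambda$. Using Lemma A6 once more,
$$\pi(Z^\theta>p'n)\geq\frac{\rho'}{\rho'+\delta'}-o_\lambda.$$

Let $t$ be the time in Lemma A1(a) for $x=p'$ and $\xi=\eta/m$. It does not depend on $\lambda$. From any configuration with $Z^\theta>p'n$, with probability at least $e^{-\lambda t}(1-\eta)$, a share of at least $1-\eta$ of the agents take the better action at time $t$. Hence
$$\mathcal S^{G_n}\geq(1-\eta)^2\,\frac{\rho'}{\rho'+\delta'}-o_\lambda.$$
As $\eta$ is arbitrary, this proves the lower bound. The statement for random networks follows from Proposition 1. ∎

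### Proof of Theorem 3

**Part (a).** The welfare claim was established in the proof of Theorem 2, which used only $n^{-s\lambda}\leq\epsilon_n=o(n)$.

Now let $\epsilon=0$ and fix an action. With independent fair initial actions, $Z\geq|U|/3$ except with probability $O(1/n)$. So the initial value of $\Phi$ has mean $O(n^{-\alpha})$. Apply (A8) over $k=\lceil n^{s\lambda}/T\rceil$ consecutive periods of length $T$. Since $\Phi=1$ when the action is extinct, the probability of extinction by time $kT$ is $O(kn^{-\alpha})=o(1)$. This holds for both actions.

**Part (b).** Let $t_n=(6/h)\log n$. An interval of length $t_n$ contains no shock with probability $n^{-6\lambda/h}$. By Lemma A1(b), from any diverse profile, the profile at time $t_n$ is a consensus with probability at least $\frac12n^{-6\lambda/h}$. When $\epsilon=0$, consensus is absorbing. Repeating the argument over $\lfloor n^{7\lambda/h}/t_n\rfloor$ intervals proves the first claim.

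When $\epsilon>0$, start the chain from $\pi$. The probability of being diverse at time $0$ and in consensus at time $t_n$ equals the probability of the reverse. The reverse requires a tremble, so
$$\tfrac12n^{-6\lambda/h}\,\pi(\text{diverse})\leq\epsilon t_n.$$
If $\epsilon\leq n^{-7\lambda/h}$, then $\pi(\text{diverse})\to0$, and Lemma 1 gives $\mathcal S^{G_n}\to1/2$. ∎
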